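# The stopping time of expected classification improvement for level-set estimation under heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expected classification improvement (ECI) is a sequential level-set estimation method that simulates wherever the expected number of newly classified points is largest. Its accuracy guarantee applies once all points are classified, which leaves open whether and when this happens. We bound the stopping time of ECI for an arbitrary kernel, without forced exploration or submodularity. The bound is a sum of local costs determined by the noise variance and the distance to the threshold. For Matérn priors with smoothness $\nu>d/2$ and for the squared exponential kernel, ECI stops within a polylogarithmic factor of the sample size of an oracle that knows the mean function. This factor is also only polylogarithmic in the number of points to be classified. It is essential that the criterion count only unclassified points: the closed-form version that sums over all points can run forever with probability arbitrarily close to one.

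**KEYWORDS**

expected classification improvement, level-set estimation, sequential sampling, stochastic kriging, stopping time

## 1 | INTRODUCTION

Level-set estimation (LSE) uses simulation to decide which system designs have mean performance above a threshold. Often the study is complete only when every design has received a verdict. Two examples follow.

- Capacity planning: An operator needs a table that marks each combination of load and staffing as meeting or missing a delay target.
- Risk screening: An analyst must mark each market scenario as inside or outside a loss limit, although some scenarios are far noisier than others.

Zhang and Chen [17] proposed expected classification improvement (ECI) for such tasks. ECI labels a point permanently once a uniform confidence bound permits it, and samples so as to maximize the expected number of labels after one more iteration. Their Theorem 2 bounds the error *when all points have been classified*. We ask whether ECI gets there, and at what cost.

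There is reason for doubt. ECI gives no credit for information that does not produce a label immediately. On a fine grid, many points lie just short of being classified, and an almost useless observation may tip a few of them over. ECI might therefore spend its budget collecting labels a few at a time. We show that, for standard kernels, this costs at most a polylogarithmic factor.

### 1.1 | Relation to existing methods

Gotovos et al. [5] bound the stopping time of an ambiguity-based rule by the maximum information gain. Their argument covers any rule that samples only unclassified points [6], but ECI may sample anywhere. Truncated variance reduction [2] and its heteroscedastic counterpart PVR [17] have cost guarantees under a submodularity assumption, which can fail [3]. Bounds that adapt to the mean function are available for algorithms built on hierarchical partitions [12] or optimal experimental designs [9]. *These analyses concern rules that are designed to reduce uncertainty, and they do not apply to ECI.*

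Criteria based on expected classification counts go back to Ma et al. [8] and Zanette et al. [16]. The latter note the absence of convergence guarantees and describe informally how such a criterion may stall. They add an exploration term and prove that the modified rule samples every point of a finite grid infinitely often. Among other look-ahead methods, stepwise uncertainty reduction has a consistency theory [1], and a recent regret bound for optimization again uses an added exploration term [14]. *We know of no stopping-time bound for a classification-count criterion that is free to sample anywhere.*

### 1.2 | Our contributions

First, we bound the stopping time of ECI for any kernel, in both the Bayesian and frequentist settings (Theorem 1). Second, we show that for standard kernels ECI is within a polylogarithmic factor of an oracle sample size (Theorem 2). No sampling rule using the same confidence bound can beat that sample size. Third, we show that the closed form in [17, Proposition 3], which re-scores points that already have labels, can prevent termination (Theorem 3).

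The main tool is a potential that measures, region by region, the logarithm of the number of nearly classified points. It adapts the charging argument for greedy set cover [4] to points that move randomly toward and away from classification. As in [12], we use partitions at many scales, but here they appear only in the analysis.

Section 2 gives background, Section 3 states the main results, Section 4 works through two examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2 | BACKGROUND REVIEW

### 2.1 | Review of stochastic kriging

Let $f$ be the mean function on $\mathcal X\subset\mathbb R^d$. A *batch* at $z$ consists of $n_0$ replications. Its average is $f(z)$ plus independent Gaussian noise of known variance $v(z)=\mathrm V(z)/n_0>0$. Time $0$ follows an initial stage of $K_0$ batches. Step $t\ge0$ runs one batch at a point $z_t$ and leads to time $t+1$.

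The metamodel has a fixed covariance kernel $\tau^2K$ with $K(x,x)=1$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\tau^2K$, and put $\phi(x)=\tau^2K(x,\cdot)$. Write $\mu_t$ and $\sigma_t^2$ for the predictive mean and variance. The predictive covariance is

$$\mathrm{Cov}_t(x,x')=\langle\phi(x),C_t\phi(x')\rangle,\qquad C_t=\Big(I+\sum_z\frac{\phi(z)\otimes\phi(z)}{v(z)}\Big)^{-1},$$

where the sum runs over all batches so far. Whether or not $z_t$ has been visited before,

$$C_{t+1}=C_t-g_t\otimes g_t,\qquad \mu_{t+1}=\mu_t+Z_{t+1}g_t,\qquad g_t=\frac{C_t\phi(z_t)}{\sqrt{\sigma_t^2(z_t)+v(z_t)}}.\tag{1}$$

Here $Z_{t+1}$ is the standardized prediction error at $z_t$. Let $\mathbb Q$ be the law of the experiment when $f\sim\mathrm{GP}(0,\tau^2K)$. Under $\mathbb Q$, the variable $Z_{t+1}$ is standard normal given the past.

Let $\mathbf K_t$ be the Gram matrix of $\tau^2K$ at the batches so far, and let $\mathbf V_t$ be the diagonal matrix of their noise variances. Then $\Gamma_t=\log\det(I+\mathbf V_t^{-1}\mathbf K_t)$ is twice the information gain. Step $t$ increases it by $\log(1+\sigma_t^2(z_t)/v(z_t))$.

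### 2.2 | Uniform bounds for the mean function

Let $\mathcal P\subset\mathcal X$ contain the $N$ points to be classified, and fix $\delta\in(0,1/2)$. We treat two settings.

- **(B)** $f\sim\mathrm{GP}(0,\tau^2K)$, and $\beta_t^\circ=\sqrt{2\log(2N(t+1)^2/\delta)}$.
- **(F)** $f$ is fixed with $\|f\|_{\mathcal H}\le B$, and $\beta_t^\circ=\sqrt{\Gamma_t+2\log(1/\delta)}+B$.

For any sequential sampling rule, the event

$$\mathcal E=\{|f(x)-\mu_t(x)|\le\beta_t^\circ\sigma_t(x)\text{ for all }x\in\mathcal P,\ t\ge0\}$$

has probability at least $1-\delta$. In (B) this is a union bound. In (F) it is [7, Lemma 7], the bound adopted in [17].

We classify with the coefficient

$$\beta_t=\lceil\beta_t^\circ\rceil+1.$$

It is nondecreasing, and $\beta_{t+1}$ is known once $z_t$ is chosen. The look-ahead formulas in [17] hold the coefficient at its current value, and rounding makes this exact on all but $\beta_t$ of the first $t$ steps. Remark 1 in Appendix A treats the unrounded coefficient.

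## 3 | THE STOPPING TIME OF ECI UNDER HETEROSCEDASTICITY

### 3.1 | Problem setup

Fix a threshold $h$ and a tolerance $0<\epsilon\le\tau$. Define

$$u_t^\pm(x)=\frac{\epsilon\pm(\mu_t(x)-h)}{\sigma_t(x)},\qquad a_t(x)=\beta_t-\max\{u_t^+(x),u_t^-(x)\}.$$

As in [17, Definition 1], a point is labeled high when $u_t^+(x)>\beta_t$ and low when $u_t^-(x)>\beta_t$. Either label may be used if both hold. Labels are permanent, and on $\mathcal E$ each is correct up to $\epsilon$. The uncertain set and the stopping time are

$$M_t=\{x\in M_{t-1}:a_t(x)\ge0\},\quad M_{-1}=\mathcal P,\qquad T=\inf\{t:M_t=\emptyset\}.$$

For a candidate $z$, put

$$r_t(x,z)=\frac{|\mathrm{Cov}_t(x,z)|}{\sigma_t(x)\sqrt{\sigma_t^2(z)+v(z)}}\in[0,1).$$

By (1), the predictive probability that a batch at $z$ classifies $x\in M_t$ with coefficient $\beta_t$ is

$$p_t(x,z)=\min\Big\{1,\ \sum_\pm\Phi\Big(\frac{u_t^\pm(x)-\beta_t\sqrt{1-r^2}}{r}\Big)\Big\},\qquad r=r_t(x,z).\tag{2}$$

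Here $\Phi$ is the standard normal distribution function, and $p_t(x,z)=0$ if $r=0$. ECI maximizes the expected number of new labels,

$$A_t(z)=\sum_{x\in M_t}p_t(x,z).$$

Our proofs use only the inequality

$$A_t(z_t)\ge\max_{x\in M_t}A_t(x).\tag{3}$$

They therefore cover maximization over any candidate set containing $M_t$, with arbitrary tie-breaking.

The following benchmark is a pointwise version of the minimum cost used for PVR in [17, (12)].

**Definition 1.** Let $\Delta(x)=|f(x)-h|+\epsilon$. The *oracle sample size* $T^*$ is the smallest number of batches, placed anywhere in $\mathcal X$ with knowledge of $f$, that makes the predictive standard deviation at most $\Delta(x)$ at every $x\in\mathcal P$.

**Proposition 1.** *For every sampling rule, $K_0+T\ge T^*$ on $\mathcal E$.*

Indeed, if $x$ is classified at time $s$, then $\beta_s\sigma_s(x)<|\mu_s(x)-h|+\epsilon\le\Delta(x)+\beta_s^\circ\sigma_s(x)$. Hence $\sigma_T(x)\le\sigma_s(x)<\Delta(x)$.

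### 3.2 | A bound for arbitrary kernels

For $E\subset\mathcal X$, define the Kolmogorov widths

$$\omega_n(E)=\inf_{\dim F\le n}\ \sup_{x\in E}\ \mathrm{dist}(\phi(x),F),$$

where $F$ ranges over subspaces of $\mathcal H$.

**Definition 2.** A set $E\subset\mathcal P$ has *dimension at most $m$ at resolution $\xi$* if

$$\sum_{l\ge0}\sqrt{2^{l+1}m}\ \omega_{2^lm}(E)\le\xi/2.\tag{4}$$

A *cell system* consists of integers $1\le m_1\le m_2\le\cdots$ and, for each level $k\ge1$, a partition of $\mathcal P$ into cells of dimension at most $m_k$ at resolution $\xi_k=\tau2^{-k}$. Cells of different levels are regarded as distinct. For a cell $E$ of level $k$, write $\xi_E=\xi_k$ and $v_E=\max_{x\in E}v(x)$.

For $b\ge1$, let $\mathcal C(b)$ be the collection of cells with $\min_{x\in E}\Delta(x)\le4b\xi_E$. Their levels are at most $k(b)=\lfloor\log_2(4b\tau/\epsilon)\rfloor$. Put $L=\log(64N)$.

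**Theorem 1.** *Fix a cell system. In either setting, with probability at least $1-2\delta$, the event $\mathcal E$ holds and ECI satisfies $t\le U(\beta_t)$ for every integer $0\le t\le T$, where*

$$U(b)=C\,m_{k(b)}^3\,k(b)\,L^2\sum_{E\in\mathcal C(b)}\Big(b^2+\frac{v_E}{\xi_E^2}\Big)\tag{5}$$

*and $C$ is a universal constant.*

The proof is in Appendix A. The ratio $v_E/\xi_E^2$ is the number of batches needed to measure one value in $E$ to accuracy $\xi_E$. Only cells near the threshold are charged at fine levels, and each is charged at its own noise variance.

Singletons form a cell system with $m_k=1$ for every kernel. On the event in the theorem, ECI therefore stops for every kernel in (B). It also stops in (F) whenever $\Gamma_t=o(t/\log^2t)$.

The same argument gives a bound in the information-gain form of [2, 5, 17], with an additive term in $N$.

**Proposition 2.** *In either setting, with probability at least $1-2\delta$, every integer $0\le t\le T$ satisfies*

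$$t\le C\beta_t^2\Big[N+L^2\,\Gamma_t\Big(1+\max_{x\in\mathcal P}\frac{v(x)}{\Delta(x)^2}\Big)\Big],$$

*where $C$ is a universal constant.*

### 3.3 | Comparison with the oracle

Choosing larger cells removes the polynomial dependence on $N$ and leads to our main result.

**Theorem 2.** *Let $\mathcal X=[0,1]^d$ and $0<v_{\min}\le v\le v_{\max}$. Put $\Lambda=\log\big(64N\tau/(\epsilon\delta)\big)$. Each statement below holds with probability at least $1-2\delta$.*

*(a) For a Matérn kernel with $\nu>d/2$, in setting (B),*

$$T^*-K_0\le T\le C\Lambda^6(1+T^*).$$

*(b) For the squared exponential kernel, in either setting,*

$$T^*-K_0\le T\le C\Lambda^{4d+5}(1+T^*).$$

*(c) For a Matérn kernel with $\nu>d/2$, in setting (F),*

$$T\le C\Lambda^{C}\epsilon^{-2(2\nu+d)/(2\nu-d)}.$$

*The constants depend only on $K,\tau,d,v_{\min},v_{\max},K_0$ and, in (F), on $B$.*

The proof is in Appendix B. Part (a) compares ECI with the oracle for the realized function $f$, not merely on average over the prior. Part (b) covers the kernel used in the experiments of [17]. In part (c) the coefficient $\beta_t$ may grow polynomially, and we do not claim optimality. Its exponent is the one obtained from the usual relation $T\approx\beta_T^2\Gamma_T/\epsilon^2$.

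## 4 | ANALYTICAL EXAMPLES

### 4.1 | A regular contour

In Theorem 2(a), suppose also that $\nu\ge1$. Consider sample paths for which, for every $0<y\le1$, the set $\{|f-h|\le y\}$ can be covered by $C_fy^{-(d-1)}$ balls of radius $y$. Inequality (B3) below then gives

$$T\le C(1+C_f)\,\Lambda^6\,\epsilon^{-2-(d-1)/\nu}.$$

Bounds based on the maximum information gain give $\epsilon^{-2-d/\nu}$, up to logarithms. Thus the cost of ECI is governed by the dimension of the contour, although ECI makes no attempt to exploit it.

### 4.2 | A three-point trigonometric example

The first formula in [17, Proposition 3] is, in our notation,

$$\widetilde A_t(z)=\sum_{x\in\mathcal P}\sum_\pm\Phi\Big(\frac{u_t^\pm(x)-\beta_t\sqrt{1-r_t(x,z)^2}}{r_t(x,z)}\Big).\tag{6}$$

We read it by continuity at $r_t(x,z)=0$. Since (1) is the same for new and existing design points, we apply it to both.

Unlike $A_t$, this sum includes classified points. It therefore penalizes the chance that their confidence intervals move back across the threshold, even though their labels are permanent.

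**Theorem 3.** *Let $\mathcal X=\{0,\pi/2,\pi\}$, $\mathcal P=\{0,\pi\}$, $K(x,x')=\cos(x-x')$, and $f=\cos$. Take $\tau=h=1$, $v\equiv1$, $\epsilon=1/20$, and one initial batch at each point of $\mathcal X$. For every $\eta>0$ there is $b_0$ such that, for any nondecreasing coefficients with $\beta_0\ge b_0$, maximizing (6) gives $T=\infty$ with probability at least $1-\eta$.*

The proof is in Appendix C. The theorem applies to the coefficient of [17], rounded or not, for all sufficiently small $\delta$. The kernel is correctly specified, since $\|f\|_{\mathcal H}=1$.

In this example $\Gamma_t\le2\log(t+4)$. By Theorem 1, maximizing $A_t$ instead stops with probability at least $1-2\delta$.

## 5 | CONCLUSION

ECI needs no exploration term, provided that it scores only unclassified points. For standard kernels it then finishes within a polylogarithmic factor of the oracle sample size. Implementations should sum (2) over the uncertain set rather than use (6).

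Our analysis assumes Gaussian noise with known variances and a fixed kernel, and the powers of the logarithms are not optimized. Two natural extensions are to allow estimated variances and to prove the oracle comparison for $\nu\le d/2$.

## APPENDIX A. PROOFS OF THEOREM 1 AND PROPOSITION 2

Abbreviate $A_t=A_t(z_t)$ and $r_t(x)=r_t(x,z_t)$. Let $q_t(x)=r_t(x)^2/(1-r_t(x)^2)$, the relative increase in precision at $x$. For a cell $E$ of level $k$, write $m=m_k$ and $\xi=\xi_k$, and define

$$E_t=\{x\in E\cap M_t:\sigma_t(x)>\xi\},\qquad w_E=\big(4m(1+v_E/\xi^2)\big)^{-1/2},\qquad \kappa_E=L/w_E.$$

The sets $E_t$ decrease with $t$. We track a smoothed count of the nearly classified points and a measure of progress:

$$S_t(E)=\sum_{x\in E_t}\sum_\pm e^{\kappa_E(u_t^\pm(x)-\beta_t)}\le2N,\qquad c_t(E)=\kappa_E(\kappa_E+\beta_t)\max_{x\in E_t}\min\{1,q_t(x)\}.$$

An empty maximum is zero.

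The cell $E$ is *reached* at the first time $t$ at which some $x\in E\cap M_t$ has $\xi<\sigma_t(x)\le2\xi$. Let $\mathcal R_t$ be the collection of cells reached by time $t$. Since $0<\sigma_t\le\tau$, every $x\in M_t$ lies in $E_t$ for some $E\in\mathcal R_t$.

A step $t<T$ is *quiet* if $c_t(E)\le1$ for all $E\in\mathcal R_t$. It is *regular* if it is quiet and $\beta_{t+1}=\beta_t$. Lemma 1 limits the number of steps that are not quiet. Lemmas 2 and 3 show that regular steps deplete the potential $\sum_E\log(1+S_t(E))$.

### A.1. Four lemmas

**Lemma 1.** *Let $E$ be a cell of level $k$.*

*(a) Every nonempty $S\subset E_t$ contains a point $x'$ such that $r_t(x,x')\ge w_E$ for at least $|S|/(4m)$ points $x\in S$.*

*(b) $\sum_t\max_{x\in E_t}\min\{1,q_t(x)\}\le28mk$.*

*Proof.* Since $E$ is finite, some subspace $F_l$ attains $\omega_{2^lm}(E)$, and these widths vanish for large $l$. Let $\Pi_l$ be the projection onto $F_0+\cdots+F_l$, and put $e_x=\phi(x)-\Pi_0\phi(x)$. By (4), $\|e_x\|\le\xi/2$ on $E$.

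(a) For $x\in S$, the unit vector $\psi_x=C_t^{1/2}\phi(x)/\sigma_t(x)$ lies within distance $1/2$ of $C_t^{1/2}F_0$. So the compression of $\Theta=|S|^{-1}\sum_{x\in S}\psi_x\otimes\psi_x$ to this subspace has trace at least $3/4$. The subspace has dimension at most $m$, and hence

$$|S|^{-2}\sum_{x,x'\in S}\langle\psi_x,\psi_{x'}\rangle^2=\operatorname{tr}\Theta^2\ge\frac{9}{16m}\ge\frac1{2m}.$$

For some $x'$, the average over $x$ is at least $1/(2m)$. Each term is at most one, so a fraction at least $1/(4m)$ of the terms are at least $1/(4m)$. For these $x$,

$$r_t(x,x')^2\ge\frac1{4m}\cdot\frac{\sigma_t^2(x')}{\sigma_t^2(x')+v(x')}\ge w_E^2.\tag{A1}$$

(b) We have $r_t(x)=|\langle\phi(x),g_t\rangle|/\sigma_t(x)$, and (1) gives $\sum_tg_t\otimes g_t\preceq I$. Expand $e_x=\sum_l(\Pi_{l+1}-\Pi_l)\phi(x)$. The $l$th term has norm at most $\omega_{2^lm}(E)$, and

$$\sum_t\|(\Pi_{l+1}-\Pi_l)g_t\|^2\le\operatorname{rank}(\Pi_{l+1}-\Pi_l)\le2^{l+1}m.$$

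Minkowski's inequality and (4) give

$$\sum_t\max_{x\in E}\langle e_x,g_t\rangle^2\le\xi^2/4.$$

For the component in $F_0$ we use a determinant argument, as in [13]. On $F_0$, set $\Xi_t=\Pi_0C_t\Pi_0+4^{-k}I$ and $y_t=\langle\Pi_0g_t,\Xi_t^{-1}\Pi_0g_t\rangle$. Then $\det\Xi_{t+1}=(1-y_t)\det\Xi_t$, so

$$\sum_ty_t\le m\log(1+4^k)\le2mk.$$

For $x\in E_t$,

$$\langle\Pi_0\phi(x),\Xi_t\Pi_0\phi(x)\rangle\le(\sigma_t(x)+\xi/2)^2+\xi^2\le\tfrac{13}4\sigma_t^2(x).$$

By Cauchy–Schwarz, $\langle\Pi_0\phi(x),g_t\rangle^2\le\frac{13}4\sigma_t^2(x)y_t$. Combining the two components yields

$$\sum_t\max_{x\in E_t}r_t(x)^2\le13mk+\tfrac12\le14mk.$$

Finally, $\min\{1,q_t\}\le2r_t^2$. ∎

**Lemma 2.** *At a quiet step, $A_t\ge\Phi(-1)$, and $1+S_t(E)\le60mA_t$ for every cell $E$.*

*Proof.* For $x\in M_t$ and $r_t(x,z)>0$, formula (2) gives

$$p_t(x,z)\ge\Phi\big(-a_t(x)/r_t(x,z)\big).\tag{A2}$$

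Let $\zeta$ be the minimum of $a_t(x)/w_E$ over $E\in\mathcal R_t$ and $x\in E_t$. Since $r_t(x,x)\ge w_E$ on $E_t$, inequalities (3) and (A2) give $A_t\ge\Phi(-\zeta)$.

Suppose that $\zeta>1$. Take $x\in M_t$ with $q=q_t(x)>0$, and choose $E\in\mathcal R_t$ with $x\in E_t$. Quietness gives $\sqrt q\le1/\kappa_E$ and $\beta_tq\le1/\kappa_E$. For either sign,

$$\frac{\beta_t\sqrt{1-r_t(x)^2}-u_t^\pm(x)}{r_t(x)}=\frac{\beta_t-u_t^\pm(x)\sqrt{1+q}}{\sqrt q}\ge\frac{a_t(x)-\beta_tq/2}{\sqrt q}\ge L\zeta-\tfrac12.$$

Thus $A_t\le2N\Phi(-(L\zeta-\frac12))$.

For $y\ge\zeta\ge0$, a shift of the integration variable shows that

$$\Phi(-y)\le e^{-(y^2-\zeta^2)/2}\,\Phi(-\zeta).\tag{A3}$$

Since $L>4$ and $\zeta>1$, we have $(L\zeta-\frac12)^2-\zeta^2\ge2L$. Hence $A_t\le2Ne^{-L}\Phi(-\zeta)<\Phi(-\zeta)$, a contradiction. So $\zeta\le1$ and $A_t\ge\Phi(-1)$.

Now let $S=\{x\in E_t:a_t(x)\le w_E\}$. Lemma 1(a), (3) and (A2) give $A_t\ge\Phi(-1)|S|/(4m)$. Therefore

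$$1+S_t(E)\le1+2|S|+2Ne^{-L}\le\frac{33/32+8m}{\Phi(-1)}A_t\le60mA_t.\qquad∎$$

Write $\mathbb E_t$ for expectation under $\mathbb Q$ given the past and $z_t$. Put

$$Y_{t+1}(E)=\frac{1+S_{t+1}(E)}{1+S_t(E)},\qquad A_t^E=\sum_{x\in E_t}p_t(x,z_t).$$

**Lemma 3.** *For $t<T$ and $E\in\mathcal R_t$,*

$$\mathbb E_t\big[e^{-c_t(E)}Y_{t+1}(E)\big]\le1-\mathbf 1\{t\text{ regular}\}\,\frac{A_t^E}{200mA_t}.$$

*Proof.* Write $\kappa=\kappa_E$. If $q_t(x)\ge1$ for some $x\in E_t$, then the step is not quiet and $Y_{t+1}(E)\le1+2N\le e^{\kappa^2}\le e^{c_t(E)}$.

Otherwise, fix $x\in E_t$ and a sign, and let $q=q_t(x)$. By (1), $u_{t+1}^\pm(x)$ is conditionally normal with mean $\sqrt{1+q}\,u_t^\pm(x)$ and variance $q$. Because $u_t^\pm(x)\le\beta_t$,

$$\mathbb E_t\,e^{\kappa u_{t+1}^\pm(x)}\le e^{\kappa u_t^\pm(x)+(\kappa\beta_t+\kappa^2)q/2}.$$

So $\widetilde S=\sum_{x\in E_t}\sum_\pm e^{\kappa(u_{t+1}^\pm(x)-\beta_t)}$ satisfies $\mathbb E_t\widetilde S\le e^{c_t(E)}S_t(E)$. Also $S_{t+1}(E)\le\widetilde S$. This proves the claim for steps that are not regular.

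At a regular step, each newly classified point of $E_t$ contributes at least one to $\widetilde S$ and nothing to $S_{t+1}(E)$. The expected number of such points is $A_t^E$. Hence

$$\mathbb E_t[1+S_{t+1}(E)]\le e^{c_t(E)}(1+S_t(E))-A_t^E.$$

The claim follows from $c_t(E)\le1$, Lemma 2, and $60e<200$. ∎

The last lemma transfers statements under $\mathbb Q$ to setting (F). The likelihood bound in its proof is of the type in [11].

**Lemma 4.** *Let $W_t$ be a nonnegative $\mathbb Q$-supermartingale, adapted to the data, with $W_0=1$. In either setting, for $y\ge0$,*

$$\Pr\big(\log W_t\ge\beta_t^2/2+y\text{ for some }t\big)\le\delta e^{-y}.$$

*Proof.* In (B) this is Ville's inequality, since $\beta_t^2/2\ge\log(1/\delta)$.

In (F), let $\mathbf y$ be the vector of batch averages at time $t$, and let $\mathbf f$ be the vector of their means. The factors due to adaptive sampling cancel, so the likelihood ratio with respect to $\mathbb Q$ is

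$$\exp\tfrac12\big\{\Gamma_t+\mathbf y^\top(\mathbf K_t+\mathbf V_t)^{-1}\mathbf y-(\mathbf y-\mathbf f)^\top\mathbf V_t^{-1}(\mathbf y-\mathbf f)\big\}.$$

The first quadratic form equals

$$\min_{g\in\mathcal H}\big\{\|g\|^2+(\mathbf y-\mathbf g)^\top\mathbf V_t^{-1}(\mathbf y-\mathbf g)\big\},$$

where $\mathbf g$ lists the values of $g$ at the batches. Taking $g=f$ bounds the likelihood ratio by $e^{(\Gamma_t+B^2)/2}\le\delta e^{\beta_t^2/2}$.

Let $\theta$ be the first time the inequality in the lemma holds. Then $\Pr(\theta=t)\le\delta e^{-y}\,\mathbb E_{\mathbb Q}[W_t\mathbf 1\{\theta=t\}]$. Summing over $t$ and using optional stopping completes the proof. ∎

### A.2. Proof of Theorem 1

Let $\bar m_s$ be the largest value of $m$ among the cells in $\mathcal R_s$. Fix $J\in\{1,2,4,\dots\}$. If $s<T$ and $|\mathcal R_s|\le J$, set

$$D_{s+1}=\exp\Big(\frac{\mathbf 1\{s\text{ regular}\}}{200J\bar m_s}\Big)\prod_{E\in\mathcal R_s}\big(e^{-c_s(E)}Y_{s+1}(E)\big)^{1/J}.$$

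Otherwise set $D_{s+1}=1$.

Pad the product with ones to obtain $J$ factors, and apply the inequality of arithmetic and geometric means. Since $\sum_{E\in\mathcal R_s}A_s^E\ge A_s$, Lemma 3 bounds the conditional expectation of the product by $1-\mathbf 1\{s\text{ regular}\}/(200J\bar m_s)$. Thus $W_t^J=\prod_{s<t}D_{s+1}$ is a $\mathbb Q$-supermartingale.

By Lemma 4 and a union bound over $J$, with probability at least $1-\delta$,

$$\log W_t^J\le\beta_t^2/2+\log(2J)\quad\text{for all }t\text{ and }J.\tag{A4}$$

Work on the intersection of this event with $\mathcal E$. Fix an integer $1\le t\le T$, and put $b=\beta_t$, $\bar k=k(b)$, $\bar m=m_{\bar k}$ and $R=|\mathcal R_{t-1}|$.

If $E$ is reached through the point $x$ at time $s<t$, then

$$\Delta(x)\le|\mu_s(x)-h|+\epsilon+\beta_s\sigma_s(x)\le2\beta_s\sigma_s(x)\le4b\xi_E.\tag{A5}$$

So $\mathcal R_{t-1}\subset\mathcal C(b)$. In particular, $R\le N\bar k$ and $\bar m_s\le\bar m$ for $s<t$. Lemma 1(b) now gives

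$$\Sigma:=\sum_{s<t}\sum_{E\in\mathcal R_s}c_s(E)\le C\bar m^2\bar kL^2\sum_{E\in\mathcal C(b)}\Big(b^2+\frac{v_E}{\xi_E^2}\Big).\tag{A6}$$

Let $G_t$ be the number of regular steps before time $t$, and choose $J$ with $R\le J<2R$. For each reached cell, the factors $Y_{s+1}(E)$ telescope to a product of at least $1/(1+2N)\ge e^{-L}$. Hence (A4) implies

$$G_t\le200\bar m\big[\Sigma+RL+Rb^2+2R\log(4R)\big].$$

At most $\Sigma$ steps before time $t$ are not quiet, and the coefficient changes on at most $b$ steps. Thus $t\le G_t+\Sigma+b$. Together with (A6), $1\le R\le|\mathcal C(b)|$ and $\log(4R)\le L+\bar k$, this gives $t\le U(b)$. ∎

**Remark 1.** In (F), one may instead use the unrounded coefficient $\beta_t=\beta_t^\circ$ with an exact look-ahead. This replaces $\beta_t$ in (2) by its value $\beta^+$ after a batch at $z$. Theorem 1 remains valid if all $m_k$ are at most $m$ and $\log(1/\delta)\ge2m\lambda$, where $\lambda=1+\log(1+\tau^2/\min_{\mathcal P}v)$.

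To check this, note that a batch at $x'\in\mathcal P$ increases $\Gamma_t$ by at most $\lambda\,r_t(x',x')^2$. For the pairs in (A1), including $x=x'$, it follows that $(\beta^+/\beta_t)^2\le1+r_t(x,x')^2$. So (A2) holds wherever it was used. The upper bound on $p_t$ in Lemma 2 still holds because $\beta^+\ge\beta_t$. Since the look-ahead is exact, Lemma 3 holds with every quiet step counted as regular.

### A.3. Proof of Proposition 2

Use singleton cells. At a regular step, Lemma 2 shows that the expected number of new labels is at least $\Phi(-1)>2/13$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process

$$\exp\Big(\frac{G_t}{13N}-\frac{|M_0|-|M_t|}{N}\Big)$$

is a $\mathbb Q$-supermartingale. By Lemma 4, with probability at least $1-\delta$, we have $G_t\le13N(1+\beta_t^2/2)$ for all $t$.

Cauchy–Schwarz gives $q_s(x)\le\sigma_s^2(z_s)/v(z_s)$, so $\Gamma_{s+1}-\Gamma_s\ge\frac12\min\{1,q_s(x)\}$. On $\mathcal E$, inequality (A5) shows that each step $s<t$ that is not quiet increases $\Gamma_s$ by at least

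$$\Big[CL^2\beta_t^2\big(1+\max_{\mathcal P}v/\Delta^2\big)\Big]^{-1}.$$

Adding the number of these steps, the number of regular steps, and the at most $\beta_t$ changes of coefficient proves the bound. ∎

## APPENDIX B. PROOF OF THEOREM 2

The lower bounds are Proposition 1. For the upper bounds, work on the event in Theorem 1. Constants have the dependence stated in Theorem 2.

We use two standard inequalities. For any design and any nonzero $g\in\mathcal H$, Cauchy–Schwarz gives

$$\sigma^2(x)\ge\frac{g(x)^2}{\|g\|^2+\sum_zg(z)^2/v(z)},\tag{B1}$$

where the sum runs over the batches. Next, following [15], split the Gram matrix into a part of rank at most $n$ and a remainder. Bounding the contribution of the remainder by its trace gives

$$\Gamma_t\le n\log\Big(1+\frac{(t+K_0)\tau^2}{v_{\min}}\Big)+\frac{(t+K_0)\,\omega_n(\mathcal X)^2}{v_{\min}}.\tag{B2}$$

### B.1. Matérn kernels

The spectral density is comparable to $(1+|\theta|^2)^{-\nu-d/2}$. In particular, the $\mathcal H$-norm of a function restricted to $\mathcal X$ is at most a constant times its norm in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$.

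*Cells.* Put $p=\lceil\nu\rceil$. Fix $m=\binom{p+d}{d}$ interpolation nodes in the unit cube that are unisolvent for polynomials of degree at most $p$. Rescale them to a cube $Q\subset\mathcal X$ of side $\rho$, obtaining nodes $x_i$ and Lagrange polynomials $\ell_i$. The spectral representation and Taylor's theorem give, for $x\in Q$,

$$\Big\|\phi(x)-\sum_i\ell_i(x)\phi(x_i)\Big\|^2\le C\int\min\{1,(\rho|\theta|)^{2p+2}\}\,|\theta|^{-2\nu-d}\,d\theta\le C\rho^{2\nu}.$$

Subdividing $Q$ into $\lfloor2^{l/d}\rfloor^d$ equal cubes yields $\omega_{2^lm}(Q)\le C\rho^\nu2^{-l\nu/d}$. Because $\nu>d/2$, the series in (4) is at most $C\rho^\nu$.

At level $k$, tile $\mathcal X$ by cubes whose side is comparable to, and a sufficiently small multiple of, $\xi_k^{1/\nu}$. Intersecting the tiles with $\mathcal P$ gives a cell system with $m_k=m$. It has at most $C\xi_k^{-d/\nu}$ cells at level $k$.

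*A first bound.* Summing over all cells of level at most $k(b)$ gives

$$U(b)\le Ck(b)L^2(b/\epsilon)^{2+d/\nu}.$$

In (B), $\beta_t^2\le C(\Lambda+\log(t+1))$. The inequality $t\le U(\beta_t)$ therefore forces $\log(t+1)\le C\Lambda$. So $T$ is finite, $\beta_T^2\le C\Lambda$, and $k(\beta_T)\le C\Lambda$.

In (F), use (B2) with $\omega_n(\mathcal X)\le Cn^{-\nu/d}$. For $t\ge1$ this gives $\beta_t^2\le C\big(\Lambda+t^{d/(2\nu+d)}\log(t+1)\big)$. Substitution shows that every integer $1\le t\le T$ satisfies

$$t^{1-d/(2\nu)}\le C(\Lambda+\log t)^C\epsilon^{-2-d/\nu}.$$

This proves (c).

*A lower bound on $T^*$.* We use disjoint bump functions, as in [10]. Fix a smooth $\psi$ supported in the open unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. For $\rho\le1$, scaling gives $\|\psi((\cdot-x)/\rho)\|_{\mathcal H}^2\le c_1\rho^{-2\nu}$.

For $y\le y_0=(2c_1)^{-1/2}$, put $\rho(y)=(2c_1y^2)^{1/(2\nu)}$. Let $\mathcal N(y)$ be the largest size of a $2\rho(y)$-separated subset of $\{x\in\mathcal P:\Delta(x)\le y\}$. By (B1), achieving $\sigma(x)\le y$ requires at least $v_{\min}/(2y^2)$ batches in the open ball of radius $\rho(y)$ around $x$. Hence

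$$T^*\ge\frac{v_{\min}\,\mathcal N(y)}{2y^2}\qquad(0<y\le y_0).$$

*Comparison.* Fix a level $k\le k(b)$, and put $y=4b\xi_k\ge\epsilon$.

If $y\le y_0$, then $\{x\in\mathcal P:\Delta(x)\le y\}$ is covered by $\mathcal N(y)$ balls of radius $2\rho(y)$. Each ball meets at most $Cb^{d/\nu}$ tiles of level $k$. Each corresponding cell contributes at most $Cb^2/y^2$ to the sum in (5).

If $y>y_0$, there are at most $Cb^{d/\nu}$ cells of level $k$ in all, and each contributes at most $Cb^2$.

Summing over levels gives

$$U(b)\le Ck(b)^2L^2b^{2+d/\nu}\Big(1+\sup_{\epsilon\le y\le y_0}\frac{\mathcal N(y)}{y^2}\Big),\tag{B3}$$

where an empty supremum is zero. The last factor is at most $C(1+T^*)$. Taking $b=\beta_T$ and using $2+d/\nu<4$ proves (a).

For Section 4.1, note that $y\le y^{1/\nu}$ when $y\le1$ and $\nu\ge1$. The covering assumption at radius $y^{1/\nu}$ then gives $\mathcal N(y)\le C(1+C_f)y^{-(d-1)/\nu}$, which is substituted into (B3).

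### B.2. The squared exponential kernel

Let $K(x,x')=\exp(-|x-x'|^2/(2\ell^2))$. Up to isometry, $\phi(x)$ has coordinates

$$\tau e^{-|x|^2/(2\ell^2)}\,(x/\ell)^\alpha/\sqrt{\alpha!},$$

indexed by multi-indices $\alpha$. At most $j^d$ of them have $|\alpha|<j$. The squared norm of the others is

$$\tau^2\Pr\big(\mathrm{Poisson}(|x|^2/\ell^2)\ge j\big)\le Ce^{-2j}.$$

Thus $\omega_n(\mathcal X)\le C\exp(-n^{1/d})$. We may therefore take $\mathcal P$ itself as the only cell at each level, with $m_k=\lceil Ck^d\rceil$. With $\Delta_{\min}=\min_{\mathcal P}\Delta\ge\epsilon$, formula (5) gives

$$U(b)\le Ck(b)^{3d+2}L^2b^2\big(1+\Delta_{\min}^{-2}\big).$$

By (B2), $\beta_t^2\le C(\Lambda+\log^{d+1}(t+2))$ in both settings. As before, $t\le U(\beta_t)$ forces $\log(t+2)\le C\Lambda$. So $T$ is finite, $\beta_T^2\le C\Lambda^{d+1}$, and $k(\beta_T)\le C\Lambda$.

Finally, (B1) with $g=K(x,\cdot)$ at a minimizer $x$ of $\Delta$ gives $T^*\ge v_{\min}(\Delta_{\min}^{-2}-\tau^{-2})$. Substitution proves (b). ∎

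## APPENDIX C. PROOF OF THEOREM 3

The metamodel is $\theta_1\cos x+\theta_2\sin x$, with independent standard normal priors on $\theta_1$ and $\theta_2$. A batch at $0$ or $\pi$ informs only $\theta_1$, and a batch at $\pi/2$ informs only $\theta_2$.

After $n$ batches in $\{0,\pi\}$, both points have predictive standard deviation $\sigma=(n+1)^{-1/2}$. Their predictive means are $\hat\theta_n$ and $-\hat\theta_n$, where

$$\hat\theta_n=\frac{X_1+\cdots+X_n}{n+1}.$$

The $X_i$ are independent $\mathcal N(1,1)$ variables, which we may generate in advance.

By the strong law, there are $n_1\ge4$ and $R>0$ such that, with probability at least $1-\eta$,

$$|\hat\theta_n-1|\le R\ \text{ for all }n,\qquad|\hat\theta_n-1|\le0.05\ \text{ for }n\ge n_1.$$

Work on this event, and take $b_0=(R+2)\sqrt{n_1+1}$. We show by induction that the half-width $H_t=\beta_t\sigma_t(0)$ never falls below $1.6$.

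While $n\le n_1$, we have $H_t\ge R+2$. Once $n\ge n_1$, one batch multiplies $\sigma$ by at least $0.9$. So $H_t>1.8$ implies $H_{t+1}>1.6$.

It remains to consider $1.6\le H_t\le1.8$, which implies $n>n_1$. Take $z\in\{0,\pi\}$. The look-ahead half-width $H^+$ lies in $[1.44,1.8]$, and the update of $\hat\theta_n$ has predictive standard deviation $s\in(0,1/2]$. The four terms of (6) have the form $\Phi(y/s)$, with $y$ equal to

$$\epsilon\pm(\hat\theta_n-1)-H^+\qquad\text{or}\qquad\epsilon\pm(\hat\theta_n+1)-H^+.$$

Three of these numbers are at most $-1.3$, and the fourth lies in $(0,0.7]$. By (A3),

$$\widetilde A_t(z)\le1-\Phi(-0.7/s)+3\Phi(-1.3/s)\le1-(1-3e^{-2.4})\,\Phi(-0.7/s)<1.$$

For $z=\pi/2$ we have $s=0$ and $H^+=H_t$. The signs of the four numbers are the same, so $\widetilde A_t(\pi/2)=1$. The rule therefore chooses $\pi/2$, which leaves $\sigma_t(0)$ unchanged. Hence $H_{t+1}\ge H_t$, and the induction is complete.

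The point $0$ is classified only if $|\hat\theta_n-1|+\epsilon>H_t$. For $n\le n_1$, the left side is less than $R+2\le H_t$. For $n>n_1$, it is at most $0.1<H_t$. Thus $0$ is never classified, and $T=\infty$. ∎
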